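# The Cost of Tuning Nesterov's ODE in Strongly Monotone $N$-Player Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence criterion for Nesterov's ODE in $N$-player quadratic games extends when each player may multiply its gradient by a constant positive gain. Paek showed that the dynamics are unstable unless the pseudo-gradient matrix has nonnegative real spectrum. We prove that, in every strongly monotone game with scalar actions and bounded condition number, gains with largest-to-smallest ratio $\exp(O(\sqrt N\log N))$ restore convergence. These gains have polynomial overshoot and tolerate inverse-polynomial relative errors.

The exponent $1/2$ is optimal. For large even $N$, within any fixed relative distance of every well-conditioned positive definite potential game, there is a game in which either of these two requirements forces a ratio $\exp(\Omega(\sqrt{N/\log N}))$. In the same game, with neither requirement imposed, the constant in the $O(t^{-3/2})$ convergence rate is at least $\exp(\Omega(N^{1/3}))$ for all gains, once the largest gain and the game matrix are normalized. A symmetric positive definite preconditioner needs $\Omega(N^2/\log^3N)$ nonzero entries to make this constant polynomial.

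## I. Introduction

Su, Boyd, and Candès [1] modeled Nesterov's accelerated gradient descent (NAGD) by a second-order equation with damping $3/t$. In a quadratic game with pseudo-gradient matrix $G$, this equation is

$$\ddot x+\frac3t\dot x+Gx=0. \tag{1}$$

Paek [2, Theorem 3] proved that almost every trajectory grows exponentially if $G$ has an eigenvalue outside $\mathbb R_{\ge0}$. If $G$ is diagonalizable with positive eigenvalues, the analysis of [2] gives decay at rate $O(t^{-3/2})$.

This criterion depends on the units in which the players measure their costs. Multiplying the cost of player $i$ by $d_i>0$ preserves all best responses and equilibria, but replaces $G$ by $DG$, where $D=\operatorname{diag}(d_i)$. The central unstable example of [2], with eigenvalues $6\pm1.5i$, converges as soon as one player doubles its gain (Section V). In fact, a classical theorem of Fisher and Fuller [3] implies that suitable gains exist for every strongly monotone quadratic game with scalar actions.

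The reach of the criterion is therefore a quantitative question. This paper asks how large the *spread* $\max_i d_i/\min_i d_i$ must be.

### A. Contributions

We prove three results for scalar actions and constant gains. In this summary the condition number is bounded by a fixed constant larger than one.

First, spread $\exp(O(\sqrt N\log N))$ suffices in every strongly monotone game, with polynomial overshoot and inverse-polynomial tolerance to errors in the gains (Theorem 1). The construction places about $\sqrt N$ players on each time scale.

Second, either polynomial overshoot or inverse-polynomial tolerance can force spread $\exp(\Omega(\sqrt{N/\log N}))$ (Theorem 2 and Corollary 1). This holds even when the gains are chosen with full knowledge of the game. For large even $N$, hard games arise with high probability from a small random skew-symmetric perturbation of *any* well-conditioned positive definite potential game.

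Third, in these games every choice of gains leaves a normalized constant of at least $\exp(\Omega(N^{1/3}))$ in the $O(t^{-3/2})$ rate. If players may also mix their gradients through a symmetric positive definite matrix, a polynomial constant requires nearly all-to-all communication (Theorem 3).

The hard games can be taken of the form $G=I+K$ with $K^\top=-K$. On such games, untuned first-order dynamics satisfy $\|e^{-tG}\|=e^{-t}$.

### B. Related Work

Ochoa, Abdelgalil, and Poveda [4] showed that arbitrarily small non-conservative terms can destabilize Nesterov's ODE, and they restored stability by restarting. Paek [2] obtained the spectral criterion used here. We keep the damping $3/t$ and do not consider restarts.

The closest earlier result is the Fisher–Fuller theorem [3], reproved by Ballantine [5]. It states that if a real matrix $G$ has positive leading principal minors, then $DG$ has simple positive eigenvalues for some positive diagonal $D$. The usual induction gives each player a time scale of its own, and a fixed ratio between consecutive scales produces a spread exponential in $N$. For well-conditioned monotone matrices, we know of no earlier subexponential upper bound and no lower bound that grows with $N$.

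The scale $\sqrt N$ has a heuristic explanation in the theory of weakly non-Hermitian matrices [6], where eigenvalues leave the real axis once skew couplings become comparable to level spacings. Here the couplings have size $N^{-1/2}$, and the spacing is the logarithm of the spread divided by $N$. A lower bound must also exclude gains tailored to the game, which requires a large-deviation estimate.

Our estimate adapts the real Schur coordinates with which Edelman [7] computed the probability that a Gaussian matrix has real spectrum. The skew-symmetric ensemble that we use goes back to Hua [8]. The upper bound uses the symmetric factorization of a perturbed resolvent familiar from Birman–Schwinger arguments [9]. The resolvent formula in Lemma 1 is known from the theory of the Euler–Poisson–Darboux equation [10]. We prove the versions that we need.

### C. Organization

Section II defines the tuned dynamics, and Section III gives the spectral estimates. Section IV contains the upper and lower bounds. Section V works through two examples, and Section VI lists what remains open. The large-deviation estimate is proved in the Appendix.

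## II. Preliminaries

### A. Notation

Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The spectrum of $M$ is $\sigma(M)$. We write $H\succ0$ when $H$ is real, symmetric and positive definite. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We use the thin sector

$$\Sigma=\{z\in\mathbb C:\ |\operatorname{Im}z|\le N^{-2}\operatorname{Re}z\}.$$

### B. Quadratic Games and Gains

Player $i$ chooses $x_i\in\mathbb R$ and has a quadratic cost $f_i(x)$. With the equilibrium placed at the origin, the pseudo-gradient $(\partial f_i/\partial x_i)_i$ equals $Gx$. Every real matrix occurs in this way, through

$$f_i(x)=\tfrac12G_{ii}x_i^2+\sum_{j\ne i}G_{ij}x_ix_j .$$

The game is *strongly monotone* if $\mu=\lambda_{\min}((G+G^\top)/2)>0$. Its condition number is then $\kappa(G)=\|G\|/\mu$. It is a potential game when $G$ is symmetric.

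A *preconditioner* is a matrix $D\succ0$, and its *spread* is $\rho(D)=\|D\|\|D^{-1}\|$. A diagonal preconditioner is a *gain matrix*. If $G$ is strongly monotone, then $DG$ is similar to $D^{1/2}GD^{1/2}$, so its eigenvalues have real parts at least $\mu\lambda_{\min}(D)$.

### C. Tuned NAGD Dynamics

We consider

$$\ddot x+\frac3t\dot x+DGx=0. \tag{2}$$

The solution that starts from rest at $t=0$, as in [1], is $x(t)=\Phi(t)x(0)$, where

$$\Phi(t)=\sum_{k\ge0}\frac{(-t^2DG/4)^k}{k!\,(k+1)!}. \tag{3}$$

On an eigenvector with eigenvalue $\lambda>0$, this matrix acts as $\phi(t\sqrt\lambda)$, where $\phi(u)=2J_1(u)/u$. Standard Bessel estimates [11] give $|\phi(u)|\le\min\{1,C(1+u)^{-3/2}\}$ for $u\ge0$.

**Definition 1 (Quality of a tuning).** The *overshoot* and the *rate constant* are

$$A(D,G)=\sup_{t\ge0}\|\Phi(t)\|,\qquad \Gamma(D,G)=\sup_{t\ge0}\bigl(1+t\sqrt{\|D\|\|G\|}\bigr)^{3/2}\|\Phi(t)\|.$$

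A gain matrix $D$ is *$\xi$-tolerant* if all trajectories of (2) converge whenever $D$ is replaced by a gain matrix $D'$ with $\max_i|d_i'/d_i-1|\le\xi$.

We have $1\le A\le\Gamma\le\infty$. Neither quantity changes when $D$ or $G$ is multiplied by a positive scalar, an operation that only rescales time.

## III. Spectral Estimates

### A. Overshoot and the Resolvent

**Lemma 1 (Rounding a tuning).** Let $G$ be strongly monotone, let $D\succ0$, and suppose $A=A(D,G)<\infty$.

(i) If $D'=(I+\Xi)D\succ0$ and $\|\Xi\|\le(128N^6A)^{-1}$, then $\sigma(D'G)\subset\Sigma$.

(ii) $\rho(D)\le\Gamma(D,G)^3$.

*Proof.* (i) Put $M=DG$, and let $\mathsf K_1$ be the modified Bessel function of the second kind. By [11, (10.32.9), (10.43.19)],

$$|\mathsf K_1(s)|\le \mathsf K_1(\operatorname{Re}s)\quad(\operatorname{Re}s>0),\qquad \int_0^\infty t^{2k+2}\mathsf K_1(t)\,dt=2^{2k+1}k!\,(k+1)!.$$

For large real $s$, termwise integration of (3) gives

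$$(s^2I+M)\,\frac s2\int_0^\infty t^2\mathsf K_1(st)\Phi(t)\,dt=I.$$

Since $\Phi$ is bounded, the left side is analytic for $\operatorname{Re}s>0$. The identity therefore holds throughout that half-plane.

Write a nonreal $z$ as $-s^2$ with $\operatorname{Re}s>0$. Using $|\operatorname{Im}z|\le2|s|\operatorname{Re}s$, we obtain

$$\|z(M-zI)^{-1}\|\le A\Bigl(\frac{|s|}{\operatorname{Re}s}\Bigr)^3\le A\Bigl(\frac{2|z|}{|\operatorname{Im}z|}\Bigr)^3 .$$

If $\operatorname{Re}z>0$ and $z\notin\Sigma$, then $|z|\le2N^2|\operatorname{Im}z|$, so $\|M(M-zI)^{-1}\|\le65N^6A$. Hence

$$D'G-zI=\bigl(I+\Xi M(M-zI)^{-1}\bigr)(M-zI)$$

is invertible. All eigenvalues of $D'G$ have positive real parts, so they lie in $\Sigma$.

(ii) Assume $\Gamma<\infty$ and normalize $\|D\|=\|G\|=1$. Take a unit vector $v$ with $Dv=v/\rho(D)$, and put $g(t)=v^\top\Phi(t)v$. Equation (2) gives $|(t^3\dot g)'|\le t^3\Gamma/\rho(D)$. Integrating twice yields $|g(t)-1|\le\Gamma t^2/(8\rho(D))$. At $t=2\Gamma$ we have $|g(t)|\le1/2$, and the claim follows. ∎

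### B. Many Players on One Time Scale

**Lemma 2 (Batch selection).** Let $S\in\mathbb R^{n\times n}$ satisfy $\kappa^{-1}\le S_{ii}\le\kappa$. Suppose each row of $E=\operatorname{diag}(S)^{-1}S-I$ has norm at most $\theta$, where $\theta>0$. Put

$$r=\min\{n,\lceil\sqrt n/(62\theta)\rceil\}.$$

There exist a set $\mathcal B$ of at least $r/2$ indices, a diagonal matrix $\hat D$ on $\mathcal B$ with entries in $[\kappa^{-1},3\kappa n]$, and $|\mathcal B|$ disjoint open intervals in $[1,5n]$, such that $V(\zeta)=S_{\mathcal{BB}}-\zeta\hat D^{-1}$ has the following properties.

(i) $\det V$ has opposite signs at the two endpoints of each interval.

(ii) $\|V(\zeta)^{-1}\|\le6\kappa n$ for every complex $\zeta$ whose modulus is an endpoint.

*Proof.* Set $h=(1+\log r)/r\le1$ and $\omega(u)=1+1/(h|u|)$. For $a\in\{1,\dots,r\}$ and $s\in\{\frac12,\frac32,\dots,r+\frac12\}$, harmonic sums over $b\in\{1,\dots,r\}$ give

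$$\sum_{b\ne a}\omega(a-b)\le3r,\qquad\sum_b\omega(b-s)\le5r,\qquad\omega(a-s)\le3r. \tag{4}$$

Suppose $r\ge2$, so that $r\le\sqrt n/(31\theta)$. Choose a uniformly random injection $\pi:\{1,\dots,r\}\to\{1,\dots,n\}$, and define

$$e_{ab}=E_{\pi(a)\pi(b)}^2+E_{\pi(b)\pi(a)}^2,\qquad \ell_a=\sum_{b\ne a}\omega(a-b)e_{ab}.$$

Then $\mathbb Ee_{ab}\le2\theta^2/(n-1)\le4\theta^2/n$. We may therefore fix $\pi$ with $\sum_a\ell_a\le12r^2\theta^2/n$. At least half of the labels $a$ satisfy $\ell_a\le24r\theta^2/n$. Retain these labels, let $\mathcal B$ be their image, and index $\mathcal B$ by them. If $r=1$, let $\mathcal B$ consist of any one index, with label $1$.

Give label $a$ the gain $e^{ah}/S_{\pi(a)\pi(a)}$ and the interval $(e^{(a-1/2)h},e^{(a+1/2)h})$. The stated ranges follow from $e^{rh}=er$.

For $|\zeta|=e^{sh}$, let $W$ be diagonal with entries $W_a=(1-\zeta e^{-ah})^{-1}$. Then $|W_a|\le|1-e^{(s-a)h}|^{-1}\le\omega(a-s)$. For any diagonal square root of $W$,

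$$V(\zeta)=\operatorname{diag}(S_{\mathcal{BB}})\,W^{-1/2}(I+Y)W^{-1/2},\qquad Y=W^{1/2}E_{\mathcal{BB}}W^{1/2}. \tag{5}$$

Of two distinct labels $a,b$, one is at distance at least $|a-b|/2$ from $s$. Consequently,

$$\omega(a-s)\omega(b-s)\le2\omega(a-b)\bigl(\omega(a-s)+\omega(b-s)\bigr).$$

Summing over unordered pairs of retained labels gives, for $r\ge2$,

$$\|Y\|_F^2\le2\sum_{a\text{ retained}}\omega(a-s)\ell_a\le\frac{240r^2\theta^2}{n}\le\frac14 .$$

For $r=1$ we have $Y=0$. Now (ii) follows from (4) and (5).

For real $\zeta$, the number $\det(I+uY)=\det(I+uWE_{\mathcal{BB}})$ is real and nonzero for all $u\in[0,1]$, so it is positive. Thus $\det V(\zeta)$ has the sign of $\prod_a(1-\zeta e^{-ah})$, with the product taken over retained labels. This proves (i). ∎

### C. Random Skew-Symmetric Interactions

Fix $0<\varepsilon\le1$ and put $\nu=64N/\varepsilon^2$. For $H\succ0$, let $\mathbb P_H$ be the law on real skew-symmetric $N\times N$ matrices $K$ with density proportional to

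$$\det(H+K)^{-\nu}. \tag{6}$$

**Lemma 3 (The ensemble).** The function (6) is integrable. If $K\sim\mathbb P_H$, then:

(i) $YKY^\top\sim\mathbb P_{YHY^\top}$ for every invertible real $Y$;

(ii) $\|H^{-1/2}KH^{-1/2}\|\le\varepsilon$ with probability at least $1-e^{-N}$.

*Proof.* The map $K\mapsto YKY^\top$ has constant Jacobian $|\det Y|^{N-1}$. This gives (i) and reduces the other claims to $H=I$.

Let $u\in\mathbb R^{N-1}$ be the first column of $K$ below the diagonal, and let $K'$ be the lower right block. Then $\det(I+K)=\det(I+uu^\top+K')$. Substitute

$$K'=(I+uu^\top)^{1/2}K''(I+uu^\top)^{1/2}.$$

The density of $(u,K'')$ becomes proportional to

$$(1+\|u\|^2)^{-q}\det(I+K'')^{-\nu},\qquad q=\nu-\tfrac{N-2}2\ge\tfrac\nu2 .$$

Integrability follows by induction on the dimension, with $\nu$ held fixed.

Next compare $(1+\|u\|^2)^{-q}$ with $(1+\|u\|^2/4)^{-q}$, whose integral is $2^{N-1}$ times larger. This gives

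$$\mathbb P(\|u\|>\varepsilon/2)\le2^{N-1}\Bigl(\frac{1+\varepsilon^2/16}{1+\varepsilon^2/4}\Bigr)^q\le2^Ne^{-q\varepsilon^2/8}\le2^Ne^{-4N}.$$

By orthogonal invariance, the same bound holds for $\|Kv\|$ whenever $\|v\|=1$. The unit sphere has a $1/2$-net of at most $5^N$ points, and $\|K\|$ is at most twice the maximum of $\|Kv\|$ over that net [12]. Finally, $10^Ne^{-4N}\le e^{-N}$. ∎

The next lemma is the main estimate. Its failure probability is small enough to permit a union bound over tunings.

**Lemma 4 (Nearly real spectra are rare).** Put $c_0=10^{-7}$. Let $N\ge4$ be even, and let $1\le R\le c_0\varepsilon\sqrt{N/\log N}$. Fix $H,D\succ0$ with $\kappa(H)\rho(D)\le e^R$. If $K\sim\mathbb P_H$, then

$$\mathbb P\bigl(\sigma(D(H+K))\subset\Sigma\bigr)\le\exp(-c_0\varepsilon^2N^2/R^2).$$

*Proof.* See the Appendix. ∎

## IV. Main Results

### A. Gains for Every Strongly Monotone Game

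**Theorem 1 (Upper bound).** Let $G\in\mathbb R^{N\times N}$ be strongly monotone, with $N\ge2$. Put $\kappa=\kappa(G)$ and $\tau=10^{-3}\kappa^{-4}N^{-2}$. There is a gain matrix $D$ such that:

(a) $DG$ has simple positive eigenvalues, $D$ is $\tau$-tolerant, and $A(D,G)\le10^3\kappa^4N^3$;

(b) both $\log\rho(D)$ and $\log\Gamma(D,G)$ are at most $C\kappa\sqrt N\log(\kappa N)$.

If $\|G-I\|\le\varepsilon$ with $0<\varepsilon\le1/2$, the bound in (b) can be replaced by $C(\varepsilon\sqrt N+\log N)\log N$.

*Proof.* Normalize $\|G\|=1$.

*Schur complements.* Let $S$ be the Schur complement of a principal block $G_{\mathcal{PP}}$, with $S=G$ if $\mathcal P$ is empty. For $i\notin\mathcal P$, the vector $x=(-G_{\mathcal{PP}}^{-1}G_{\mathcal Pi},e_i)$ satisfies $Gx=(0,Se_i)$. Hence

$$\kappa S_{ii}=\kappa\,x^\top Gx\ge\|x\|^2\ge\max\{1,\|Se_i\|^2\}.$$

The same argument for $G^\top$ gives $\|S^\top e_i\|^2\le\kappa S_{ii}$. Thus Lemma 2 applies to $S$ with $\theta=\kappa$.

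The matrix $E$ in that lemma does not depend on the normalization of $G$. If the original matrix satisfies $\|G-I\|\le\varepsilon\le1/2$, then $\kappa\le3$. Its Schur complements satisfy $S_{ii}\ge1/2$ and $\|S-I\|\le\varepsilon+\varepsilon^2/(1-\varepsilon)\le2\varepsilon$. In this case we may take $\theta=4\varepsilon$.

*Construction.* Apply Lemma 2 repeatedly, each time to the Schur complement obtained by eliminating the players already selected. This partitions the players into batches $\mathcal B_1,\dots,\mathcal B_q$. Give batch $k$ the gains $\tau^k\hat D_k$, where $\hat D_k$ comes from the lemma.

When $n$ players remain, a step either removes at least half of them or decreases $\sqrt n$ by at least $1/(248\theta)$. Therefore

$$q\le248\theta\sqrt N+\log_2N+1,\qquad\rho(D)\le3\kappa^2N\tau^{1-q}\le\tau^{-q}. \tag{7}$$

*Locating the eigenvalues.* Let $D'=(I+\Xi)D$, where $\Xi$ is diagonal and $\|\Xi\|\le\tau$. Fix a batch $\mathcal B=\mathcal B_k$. Write $\mathcal P$ for the union of the previous batches and $\mathcal L$ for the union of the later ones. Let $z=\tau^k\zeta$, where $|\zeta|$ is an endpoint supplied by Lemma 2 for this batch. Define

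$$\Delta=\operatorname{diag}(D_{\mathcal P}^{-1},D_{\mathcal B}^{-1},-z^{-1}I_{\mathcal L}),\qquad M_0=\begin{pmatrix}G_{\mathcal{PP}}&G_{\mathcal{PB}}&G_{\mathcal{PL}}\\G_{\mathcal{BP}}&G_{\mathcal{BB}}-\zeta\hat D_k^{-1}&G_{\mathcal{BL}}\\0&0&I\end{pmatrix}.$$

We have $\|zD_{\mathcal P}^{-1}\|\le5\kappa N\tau$, $\|z^{-1}D_{\mathcal L}\|\le3\kappa N\tau$, and $\|\Delta D\|\le1$. It follows that

$$\|\Delta(D'G-zI)-M_0\|\le9\kappa N\tau. \tag{8}$$

Block elimination gives $\det M_0=\det G_{\mathcal{PP}}\det V(\zeta)$. Since $\|G_{\mathcal{PP}}^{-1}\|\le\kappa$, it also bounds the inverse of the $\mathcal P\cup\mathcal B$ block of $M_0$ by $(1+\kappa)^2\cdot6\kappa N\le24\kappa^3N$. Hence

$$\|M_0^{-1}\|\le49\kappa^3N. \tag{9}$$

The product of the bounds (8) and (9) is less than $1/2$. Thus the segment from $M_0$ to $\Delta(D'G-zI)$ consists of invertible matrices, and for $z>0$ the determinants of its two ends have the same sign. The signs of $\det\Delta$ and $\det G_{\mathcal{PP}}$ are fixed within the batch.

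By Lemma 2(i), $\det(D'G-zI)$ changes sign across each interval of batch $k$, scaled by $\tau^k$. There are $N$ scaled intervals in total, and they are disjoint because $5N\tau<1$. Each therefore contains exactly one eigenvalue of $D'G$. These eigenvalues are simple and positive, so $D$ is $\tau$-tolerant by [2, Theorem 3(b)].

*Transient bounds.* On the circles just considered, (8), (9), and $\|z\Delta\|\le5\kappa N$ give

$$\|z(DG-zI)^{-1}\|\le490\kappa^4N^2 .$$

Each spectral projector $\Pi_i$ of $DG$ is the difference of the resolvent integrals over two such circles. Hence $\|\Pi_i\|\le980\kappa^4N^2$.

Now use $\Phi(t)=\sum_i\phi(t\sqrt{\lambda_i})\Pi_i$ and $\lambda_i\ge\|D\|/(\kappa\rho(D))$. These give the bound on $A$, together with

$$\Gamma(D,G)\le C\kappa^4N^3(\kappa\rho(D))^{3/4}.$$

The remaining claims follow from (7). ∎

### B. Lower Bound for Individual Gains

In the next two theorems, $c=c_0/8$.

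**Theorem 2 (Spread versus overshoot and tolerance).** Let $N\ge4$ be even, $0<\varepsilon\le1$, and $H\succ0$. Let $G=H+K$ with $K\sim\mathbb P_H$. With probability at least $1-2e^{-N}$, we have $\|K\|\le\varepsilon\|H\|$, and the following holds.

For every integer $R$ with $1\le R\le c\varepsilon\sqrt{N/\log N}$ and every gain matrix $D$ with $\kappa(H)\rho(D)\le e^R$:

(a) some change of the gains by relative amounts at most $\exp(-c\varepsilon^2N/R^2)$ makes almost every trajectory of (2) grow exponentially;

(b) $A(D,G)\ge\exp(c\varepsilon^2N/R^2)$.

*Proof.* The bound on $K$ follows from Lemma 3. Fix $R$, and put $w=\varepsilon^2N/R^2$ and $\xi=e^{-2cw}$. Since $w\ge c^{-2}\log N$,

$$e^{cw}\ge N^{10}\ge128N^6 .$$

Let $\mathcal D_R$ be the set of gain matrices $D'$ with $\log d_i'\in\xi\mathbb Z\cap[0,R]$ for all $i$ and $\kappa(H)\rho(D')\le e^R$. Its size is at most $(2R/\xi)^N\le e^{3cwN}$.

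By Lemma 4, the probability that $\sigma(D'G)\subset\Sigma$ for some $D'\in\mathcal D_R$ is at most $e^{-5cwN}\le N^{-50N}$. There are at most $N$ values of $R$. Outside an event of probability at most $e^{-N}$, no such $D'$ exists for any of them.

Given $D$ as in the statement, normalize $\min_i d_i=1$ and round each $\log d_i$ down to a multiple of $\xi$. The resulting $D'$ belongs to $\mathcal D_R$ and satisfies $|d_i'/d_i-1|\le\xi$. Thus $D'G$ has an eigenvalue outside $\Sigma$. This eigenvalue has positive real part, so it is nonreal. Part (a) follows from [2, Theorem 3(a)].

If $A(D,G)$ is finite, Lemma 1(i) forces $\xi>(128N^6A(D,G))^{-1}$. Hence $A(D,G)\ge e^{cw}$, which is (b). ∎

For example, fix $\varepsilon$ and $\kappa(H)$. In these games, gains of polynomial spread have overshoot at least $\exp(\Omega(N/\log^2N))$.

**Corollary 1 (The exponent is $1/2$).** Fix $\kappa>1$ and $p\ge4$. Define

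$$\rho^\star(N)=\sup_G\ \inf\{\rho(D):\ D\text{ a gain matrix},\ A(D,G)\le N^p\},$$

where $G$ ranges over strongly monotone $N\times N$ matrices with $\kappa(G)\le\kappa$. There are $a,b>0$, depending only on $\kappa$ and $p$, such that for all large $N$,

$$a\sqrt{N/\log N}\ \le\ \log\rho^\star(N)\ \le\ b\sqrt N\log N .$$

The same bounds hold if the overshoot constraint is replaced by $N^{-p}$-tolerance.

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds with $N$ even, apply Theorem 2 with $H=I$, $\varepsilon=\min\{1,\kappa-1\}$, and $R=\lfloor c'\varepsilon\sqrt{N/\log N}\rfloor$. Choose $0<c'\le c$ with $c/c'^2\ge2p$. Then $\kappa(G)\le\kappa$, and every gain matrix of spread at most $e^R$ has overshoot at least $N^{2p}$ and fails to be $N^{-2p}$-tolerant.

For odd $N$, take such a game with $N-1$ players and append an isolated player with $G_{NN}=1$. The conclusion follows because $(N-1)^{2p}>N^p$. ∎

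### C. Arbitrary Gains and Sparse Preconditioners

The next result places no restriction on spread, overshoot, or tolerance. It also allows communication: an entry $D_{ij}\ne0$ means that player $i$ uses the gradient of player $j$.

**Theorem 3 (Lower bound on the rate constant).** Let $N,\varepsilon,H,G$ be as in Theorem 2. With probability at least $1-e^{-N}$, the following holds for every integer $m\ge1$. Every $D\succ0$ with at most $mN$ nonzero entries satisfies

$$\Gamma(D,G)\ge\frac1{N\kappa(H)}\exp\Bigl(c\,(\varepsilon^2N/m)^{1/3}\Bigr).$$

The case $m=1$ covers all gain matrices.

*Proof.* Put $c_1=c_0^2/270$. Consider integers $m\ge1$ and $L\ge\log N$ with

$$mL^3\le c_1\varepsilon^2N. \tag{10}$$

Let $\mathcal D_{m,L}$ consist of the matrices $D'\succ0$ that have at most $mN$ nonzero entries, all in $e^{-12L}\mathbb Z\cap[-1,1]$, and satisfy $\kappa(H)\rho(D')\le e^{3L}$. Listing positions and values gives

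$$|\mathcal D_{m,L}|\le(3N^2e^{12L})^{mN}\le e^{15mNL}.$$

By (10), Lemma 4 applies with $R=3L$, and its probability bound is at most $e^{-30mNL}$. Also $\sum_{m,L\ge1}e^{-15mNL}\le e^{-N}$. Thus, with probability at least $1-e^{-N}$, no member $D'$ of any of these families has $\sigma(D'G)\subset\Sigma$. We work on this event.

Let $D$ be as in the statement, with $\|D\|=1$ and $\Gamma=\Gamma(D,G)<\infty$. Put $L=\lceil\log(N\kappa(H)\Gamma)\rceil$. Round the entries of $D$ toward zero to multiples of $e^{-12L}$, and call the resulting symmetric matrix $D'$. Lemma 1(ii) gives

$$\|D'-D\|\,\|D^{-1}\|\le Ne^{-12L}\Gamma^3\le N^{-11}\Gamma^{-9}\le\frac1{128N^6A(D,G)}.$$

Hence $D'\succ0$ and $\kappa(H)\rho(D')\le3\kappa(H)\Gamma^3\le e^{3L}$. By Lemma 1(i), $\sigma(D'G)\subset\Sigma$.

If (10) held, $D'$ would belong to $\mathcal D_{m,L}$, a contradiction. Therefore

$$\log(N\kappa(H)\Gamma)\ge L/2\ge\tfrac12(c_1\varepsilon^2N/m)^{1/3}\ge c(\varepsilon^2N/m)^{1/3}.\qquad∎$$

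**Remark 1 (Scope).** The conclusions of Theorems 2 and 3 hold together with probability at least $1-3e^{-N}>0$. The constants have not been optimized, and the lower bounds are informative only for very large $N$. They do not exclude convergent tunings of small spread. They show that any such tuning has very large overshoot and is destroyed by very small errors.

### D. Summary

Table I lists the worst-case orders for gain matrices, over strongly monotone scalar-action games with condition number at most a fixed $\kappa>1$.

**Table I. The cost of tuning NAGD**

| Quantity | Constraint on the gains | Lower bound | Upper bound |
|---|---|---|---|
| $\log\rho$ | overshoot at most $N^4$ | $\sqrt{N/\log N}$ | $\sqrt N\log N$ |
| $\log\rho$ | $N^{-4}$-tolerant | $\sqrt{N/\log N}$ | $\sqrt N\log N$ |
| $\log\Gamma$ | none | $N^{1/3}$ | $\sqrt N\log N$ |

## V. Examples

### A. Two Players: A Small Spread Suffices

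Let $G=\begin{pmatrix}1&\varepsilon\\-\varepsilon&1\end{pmatrix}$ with $\varepsilon>0$, and let $D=\operatorname{diag}(\rho,1)$ with $\rho\ge1$. The characteristic polynomial of $DG$ has discriminant $(\rho-1)^2-4\varepsilon^2\rho$. Its roots are therefore simple and positive exactly when

$$\rho>\bigl(\varepsilon+\sqrt{1+\varepsilon^2}\bigr)^2 .$$

The example in [2] with eigenvalues $6\pm1.5i$ is a multiple of the case $\varepsilon=1/4$. Its threshold is $(9+\sqrt{17})/8\approx1.64$.

### B. Many Players: A Dense Preconditioner Suffices

Let $N$ be even, and let $G=I+K$ with $K^\top=-K$ and $\|K\|\le1$. In a suitable orthonormal basis, $G$ is a direct sum of the preceding $2\times2$ matrices, with parameters $\varepsilon_j\in[0,1]$. In that basis, let $D$ equal $\operatorname{diag}(9,1)$ on every block.

Each block of $DG$ has eigenvalues $5\pm\sqrt{16-9\varepsilon_j^2}$. They lie in $[1,9]$ and differ by at least $2\sqrt7$, so the spectral projectors of the blocks are uniformly bounded. Thus $\rho(D)=9$ and $\Gamma(D,G)\le C$, independently of $N$.

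This applies to the hard games of Section IV with $H=I$. Their difficulty cannot be read from the spectrum of $G$, because an orthogonal change of coordinates removes it. In the players' own coordinates, with $\varepsilon$ fixed, Theorem 3 shows that a polynomial rate constant requires $\Omega(N^2/\log^3N)$ nonzero entries in $D$. The dense construction matches this count up to the logarithmic factor.

## VI. Conclusion

Individual gains bring every strongly monotone quadratic game with scalar actions within the convergence criterion of [2]. For a fixed bound $\kappa>1$ on the condition number, and with polynomial overshoot or inverse-polynomial tolerance, the worst-case spread is $\exp(N^{1/2+o(1)})$. No choice of constant gains guarantees a rate constant polynomial in $N$, even at a fixed small distance from a potential game.

Three questions remain open. The first is the logarithmic gap in Corollary 1. The second is the worst-case growth exponent of $\log\Gamma$, which lies between $1/3$ and $1/2$. The third is how small the spread can be when arbitrarily large overshoot and arbitrarily precise gains are allowed.

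## Use of Generative AI

This paper, including its proofs, was written by Claude, an AI model made by Anthropic. No result relies on numerical simulation.

## Appendix: Proof of Lemma 4

The proof moves pairs of eigenvalues away from the real axis. In Schur coordinates this greatly increases the probability density, so the original configurations must have small total probability.

Put $B=D^{1/2}HD^{1/2}$, so that $\kappa(B)\le e^R$. By similarity and Lemma 3(i), it suffices to bound the probability of

$$\mathcal E=\{\sigma(B+K)\subset\Sigma\},\qquad K\sim\mathbb P_B .$$

Set

$$n=\frac N2,\quad w=\frac{\varepsilon^2N}{R^2},\quad\gamma=192^{-2},\quad y=\frac{\gamma\varepsilon^2}R,\quad\delta=\frac yN,\quad\eta=N^{-2}.$$

The hypothesis gives $w\ge c_0^{-2}\log N$. In particular,

$$y\le\tfrac12,\qquad Ny/R=\gamma w\ge2,\qquad\delta\ge2\eta. \tag{11}$$

**Step 1: Schur coordinates.** Partition matrices into $2\times2$ blocks. Given $Q\in O(N)$ and $k\in\mathbb R^n$, there is a unique block upper triangular matrix $T$ with symmetric part $Q^\top BQ$ and diagonal blocks

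$$T_{jj}=(Q^\top BQ)_{jj}+k_j\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The matrix $\mathcal K(Q,k)=QTQ^\top-B$ is skew-symmetric. It depends on $Q$ only through its class in $\mathcal F=O(N)/SO(2)^n$. Equip $\mathcal F$ with its invariant volume. Both $\mathcal F\times\mathbb R^n$ and the space of skew-symmetric matrices have dimension $N(N-1)/2$.

Let $x_j\pm s_j$ be the eigenvalues of $(Q^\top BQ)_{jj}$. The characteristic polynomial of $T_{jj}$ is

$$p_j(z)=(z-x_j)^2+v_j,\qquad v_j=k_j^2-s_j^2 .$$

The numbers $x_j$ and $s_j$ do not depend on $k$. All centers $x_j$ and all real roots lie in $[\lambda_{\min}(B),\lambda_{\max}(B)]$. Write $\mathcal R_{jl}=\prod|\alpha-\beta|$, where $\alpha$ ranges over the two roots of $p_j$ and $\beta$ over those of $p_l$.

We claim that the Jacobian of $\mathcal K$ is a constant multiple of $\prod_{j<l}\mathcal R_{jl}$. A tangent vector to $\mathcal F$ has the form $Q\Omega$, where $\Omega$ is skew-symmetric with zero diagonal blocks. Then

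$$Q^\top(d\mathcal K)Q=dT+\Omega T-T\Omega .$$

This skew-symmetric matrix is determined by its strictly lower blocks and by the skew parts of its diagonal blocks. For $l>j$, its $(l,j)$ block is

$$\Omega_{lj}T_{jj}-T_{ll}\Omega_{lj}+\sum_{i<j}\Omega_{li}T_{ij}-\sum_{i>l}T_{li}\Omega_{ij}.$$

The two sums involve only blocks of $\Omega$ farther from the diagonal. The map $X\mapsto XT_{jj}-T_{ll}X$ has absolute determinant $\mathcal R_{jl}$. The skew part of diagonal block $j$ is given by $dk_j$ plus terms linear in $\Omega$. Order the lower blocks by decreasing $l-j$ and put the $k_j$ last. The differential is then block triangular, which proves the claim.

Define

$$\Psi(Q,k)=\prod_j(x_j^2+v_j)^{-\nu}\prod_{j<l}\mathcal R_{jl}.$$

Since $\det T=\prod_j(x_j^2+v_j)$, the area formula gives a constant $Z>0$ such that, for every Borel set $U$,

$$Z^{-1}\int_U\Psi\,dQ\,dk=\mathbb E\,\#\bigl(\mathcal K^{-1}(K)\cap U\bigr). \tag{12}$$

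Almost surely $B+K$ has simple spectrum. Indeed, its discriminant is a polynomial in $K$ that is nonzero at large multiples of a skew-symmetric matrix with simple spectrum. A preimage of such a $K$ is determined by an ordered partition of the eigenvalues into pairs, together with an orientation of each of $n$ planes. There are at most $(N!/2^n)2^n$ choices. Hence

$$Z^{-1}\int_{\mathcal F\times\mathbb R^n}\Psi\,dQ\,dk\le N!. \tag{13}$$

**Step 2: Covering the event.** Call block $j$ *real* if $v_j\le0$, and *complex* otherwise. Associate with each real block the closed interval between its roots. Let $U$ be the set of $(Q,k)$ for which these intervals are pairwise disjoint and $v_j\le\eta^2x_j^2$ for all $j$.

Suppose $\mathcal E$ occurs and the spectrum is simple. Pair each nonreal eigenvalue with its conjugate. The number of real eigenvalues is even, so we can pair them consecutively. Orthonormalizing the resulting flag of invariant subspaces gives a preimage in $U$. By (12),

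$$\mathbb P(\mathcal E)\le Z^{-1}\int_U\Psi\,dQ\,dk. \tag{14}$$

For $(Q,k)\in U$, call block $j$ *wide* if $v_j<-y^2x_j^2$. Let $\mathcal I$ be the set of all other blocks. The interval of a wide block has logarithmic length at least $\log\frac{1+y}{1-y}\ge2y$. By disjointness there are at most $R/(2y)$ wide blocks, so (11) gives

$$N/4\le|\mathcal I|\le N/2. \tag{15}$$

**Step 3: Moving the eigenvalues.** Fix $Q$. The formulas for $\Psi$ and $U$ are symmetric in the triples $(x_j,s_j,k_j)$, so we may label the blocks with $x_1\le\dots\le x_n$. Put $\beta_j=y+2(j-1)\delta$, and define

$$X_j=\{t\in\mathbb R:\ |t^2-s_j^2|\le y^2x_j^2\},$$

$$X_j'=\{t\in\mathbb R:\ \beta_j^2x_j^2\le t^2-s_j^2\le(\beta_j+\delta)^2x_j^2\}.$$

Here $y\le\beta_j<\beta_j+\delta\le2y$. The Lebesgue measures of these sets satisfy

$$|X_j|\le\frac{4y^2x_j^2}{\sqrt{s_j^2+y^2x_j^2}},\qquad |X_j'|=2\int_{\beta_jx_j}^{(\beta_j+\delta)x_j}\frac{b\,db}{\sqrt{s_j^2+b^2}}\ge\frac{2\delta yx_j^2}{\sqrt{s_j^2+y^2x_j^2}}.$$

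Thus

$$|X_j|\le2N|X_j'|. \tag{16}$$

Let $(Q,k)\in U$. Then $k_j\in X_j$ for every $j\in\mathcal I$. Form $k'$ by replacing each of these coordinates with an arbitrary $k_j'\in X_j'$ and keeping the wide coordinates. Primes denote quantities evaluated at $k'$. We show that

$$\Psi(Q,k)\le\Lambda\,\Psi(Q,k'),\qquad\Lambda=(4N^4)^n\exp\Bigl(\frac N4-\frac{\gamma Nw}{192}\Bigr). \tag{17}$$

**Step 4: Comparing the densities.** For $j\in\mathcal I$,

$$\frac{x_j^2+v_j'}{x_j^2+v_j}\le\frac{1+4y^2}{1-y^2}\le e^{6y^2}.$$

The first product in $\Psi$ therefore decreases by a factor of at most

$$e^{6\nu ny^2}=e^{\gamma Nw/192}. \tag{18}$$

If $j$ and $l$ are both wide, $\mathcal R_{jl}$ is unchanged. Suppose $j$ is wide, with roots $\alpha_\pm$, and $l\in\mathcal I$. Then $p_l(\alpha_\pm)>0$, because block $l$ is either complex or has an interval disjoint from that of $j$. Since $v_l'\ge v_l$, the factor $\mathcal R_{jl}=p_l(\alpha_+)p_l(\alpha_-)$ does not decrease.

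Now let $j<l$ both belong to $\mathcal I$, and put $u=x_l-x_j\ge0$. The new imaginary parts $b_j=\sqrt{v_j'}$ and $b_l=\sqrt{v_l'}$ satisfy $b_l-b_j\ge\delta x_l$ and $b_l+b_j\ge yx_l$. Hence

$$\mathcal R_{jl}'=\bigl(u^2+(b_l-b_j)^2\bigr)\bigl(u^2+(b_l+b_j)^2\bigr)\ge(u^2+\delta^2x_l^2)(u^2+y^2x_l^2). \tag{19}$$

We compare the old factor with the bound

$$\mathcal R_{jl}\le(u^2+\delta^2x_l^2)^2. \tag{20}$$

There are three cases.

1. *Both blocks are real.* If their half-widths are $a$ and $\tilde a$, disjointness gives $u>a+\tilde a$. Then $\mathcal R_{jl}=(u^2-(a+\tilde a)^2)(u^2-(a-\tilde a)^2)\le u^4$, so (20) holds.

2. *Both blocks are complex.* Their imaginary parts are at most $\eta x_l$ in absolute value, so (20) follows from $2\eta\le\delta$.

3. *One block is real and one is complex.* Let $a\le yx_l$ be the half-width of the real block, and let $0<b\le\eta x_l$ be the imaginary part of the complex one. Then
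$$\mathcal R_{jl}=(u^2-a^2)^2+2b^2(u^2+a^2)+b^4\le\bigl(\max\{u,a\}^2+2b^2\bigr)^2 .$$
If $a\le u$, this gives (20). If $a>u$, it gives (20) with an extra factor $4N^4$, because $y=N\delta$. In that event the center of the complex block lies in the interval of the real block. Since the intervals are disjoint, at most $n$ pairs need the extra factor.

Combining these cases with (19), we obtain

$$\prod_{j<l}\mathcal R_{jl}'\ \ge\ (4N^4)^{-n}\prod_{j<l}\mathcal R_{jl}\ \prod_{\substack{j<l\\ j,l\in\mathcal I}}\frac{(x_l-x_j)^2+y^2x_l^2}{(x_l-x_j)^2+\delta^2x_l^2}. \tag{21}$$

Every factor in the last product is at least $1$. If $\log(x_l/x_j)\le y/2$, then $x_l-x_j\le yx_l/2$, and the factor is at least $(\frac14+1)/(\frac14+N^{-2})\ge4$.

The numbers $\log x_j$ lie in an interval of length $R$. Divide it into at most $3R/y$ intervals of length at most $y/2$. By Cauchy–Schwarz and (15), the number of pairs in $\mathcal I$ that share an interval is at least

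$$\frac12\Bigl(\frac{|\mathcal I|^2y}{3R}-|\mathcal I|\Bigr)\ge\frac{N^2y}{96R}-\frac N4=\frac{\gamma Nw}{96}-\frac N4 .$$

The last product in (21) is therefore at least $\exp(\gamma Nw/96-N/4)$. Together with (18), this proves (17).

**Step 5: Integration.** Fix $Q$ and a set $\mathcal I$. Let $U_{Q,\mathcal I}$ consist of those $k$ for which $(Q,k)\in U$ and $\mathcal I$ is the set of non-wide blocks. Averaging (17) over $\prod_{j\in\mathcal I}X_j'$ gives, for $k\in U_{Q,\mathcal I}$,

$$\Psi(Q,k)\le\frac{\Lambda}{\prod_{j\in\mathcal I}|X_j'|}\int_{\mathbb R^{\mathcal I}}\Psi\bigl(Q,(k_{\mathcal I^c},k_{\mathcal I}')\bigr)\,dk_{\mathcal I}' .$$

The right side does not depend on $k_{\mathcal I}$, which lies in $\prod_{j\in\mathcal I}X_j$. Integrating in $k$ and using (16),

$$\int_{U_{Q,\mathcal I}}\Psi(Q,k)\,dk\le\Lambda(2N)^n\int_{\mathbb R^n}\Psi(Q,k)\,dk .$$

Sum over the at most $2^n$ sets $\mathcal I$, integrate over $Q$, and apply (13) and (14). Since $N\ge4$,

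$$\mathbb P(\mathcal E)\le(16N^5)^{N/2}\,N!\,e^{N/4-\gamma Nw/192}\le\exp\bigl(5N\log N-192^{-3}Nw\bigr).$$

Finally, $\log N\le c_0^2w$ and $192^{-3}-5c_0^2\ge c_0$. Hence $\mathbb P(\mathcal E)\le e^{-c_0Nw}$, as required. ∎
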